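# Cross-validation against an oracle who knows the hidden structure: a critical dimension in functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression sample may hide several subpopulations, each with its own regression operator, weight and error law. An oracle who knows this structure can sometimes estimate the regression at a much faster rate than the usual one. This paper determines when the same can be done without that knowledge, with no regularity assumption on the error laws. Let $D$ be the dimension of the covariate divided by the Hölder exponent of the operators. If $D>(3+\sqrt{17})/2$, and in particular for the usual infinite dimensional covariates, one cross-validated estimator attains the minimax risk of the oracle. This holds with leading constant one, uniformly over all structures, up to a vanishing relative change in the sample size and the Hölder radius. If $D<(3+\sqrt{17})/2$, every estimator loses a power of the sample size, for every design of that dimension. On a suitable design, the loss already occurs in the ordinary regression model with one fixed unknown error density.

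**Key Words:** Functional data; Cross-validation; Hidden structure; Adaptive estimation; Minimax risk; Small ball probabilities.

## 1 INTRODUCTION

The dependence of a real response $Y$ on a functional covariate $X$ is often described nonparametrically, through the regression operator

$$r(x)=\mathbb E(Y\mid X=x)$$

(Ferraty and Vieu 2006). Ferraty et al. (2013) considered samples which hide a structure, such as several groups of curves or several regression models. They proposed to cut the response into pieces, smooth each piece separately, and choose the cut by cross-validation. Their companion report (Ferraty et al. n.d.) studies, in the manner of Härdle and Marron (1985), the optimality of this choice within that family of kernel estimators. It treats cuts which depend only on $X$ and give separated classes.

This leaves open the question behind the method: can one obtain the whole benefit of a structure without being told what it is? The natural competitor is the best of *all* estimators built with knowledge of the structure. It will be called the oracle.

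The benefit may be large. Let the covariate have dimension $d$ in the sense of small ball probabilities, let the operators be Hölder with exponent $\beta\le1$, and put $D=d/\beta$. With Gaussian errors the minimax squared error is of order $n^{-2/(D+2)}$. If a hidden fraction of the sample is observed without error, it falls to $n^{-2/D}$ up to logarithms. Jumps or peaks in the error law give intermediate rates. The answer to the question depends on the number

$$D_*=\frac{3+\sqrt{17}}2=3.56\ldots$$

Above $D_*$, cross-validation matches the oracle for all structures at once. Below $D_*$, no procedure does.

The origin of this number is as follows. Small oscillations of the unknown operators erase the details of the error laws below a scale $h$, except at the $n^2h^D$ observations which have a neighbour within distance $h$. The remaining details are described by about $1/h$ numbers. Hence the useful knowledge of the oracle amounts to about $\min_h(1/h+n^2h^D)\asymp n^{2/(D+1)}$ numbers, and cross-validation pays about $1/n$ for each of them. The total is negligible against the smallest possible oracle risk $n^{-2/D}$ exactly when $D^2-3D-2>0$.

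Adaptation to an unknown error law goes back to Stein (1956), Stone (1975) and Bickel (1982). In nonparametric regression, Linton and Xiao (2007) and Young et al. (2026) improve constants under regular errors, the latter allowing general dependence on the covariate. Jirak et al. (2014) adapt to the rate for one-sided errors. Yang (2001) and Baraud et al. (2017) adapt over prescribed families of error densities and pay for the complexity of the family. Finite sample adaptation is studied by Compton and Valiant (2025) for a location parameter, where it fails even for symmetric unimodal laws, and by Compton and Schramm (2026) in linear regression. Work on mixtures of regressions concerns recovery of the components under distributional or identifiability conditions (Huang et al. 2013; Aragam and Yang 2023). None of these results matches the oracle uniformly over unrestricted laws or identifies when this is possible.

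The problem is formulated in Section 2 and the estimator is defined in Section 3. Its optimality is stated in Section 4, and Section 5 shows that $D_*$ cannot be lowered. Sections 6 and 7 contain the proofs.

## 2 THE PROBLEM

### 2.1 Hidden structures

Let $(\mathcal H,\|\cdot\|)$ be a separable Hilbert space, let $0<\beta\le1$, and put $\rho(x,x')=\|x-x'\|^\beta$. Distances, closed balls $B(x,h)$ and Lipschitz constants refer to the metric $\rho$. For $L>0$, let $\mathcal F_L$ be the Hölder ball of $L$-Lipschitz functions $\mathcal H\to[-L,L]$.

Fix $N\ge1$ and $S=\{1,\dots,N\}$. Let $\{(\mathcal E^\upsilon_s)_{s\in S}\}_{\upsilon\in\Upsilon}$ be a family of Borel partitions of $\mathcal H$. Let $\mathcal P$ be the set of all laws of a pair $(Z,\epsilon)\in S\times\mathbb R$ such that

$$\mathbb E\epsilon=0,\qquad \mathbb E\exp|\epsilon|\le3 .$$

A *structure* is a vector $\nu=(\upsilon,P_1,\dots,P_N)\in\Upsilon\times\mathcal P^N$. Given $\nu$, a law $\mu$ on $\mathcal H$ and $f=(f_1,\dots,f_N)\in\mathcal F_L^N$, the model is

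$$X\sim\mu,\qquad (Z,\epsilon)\mid X\sim P_s\ \text{ if }X\in\mathcal E_s^\upsilon,\qquad Y=f_Z(X)+\epsilon. \tag{2.1}$$

One observes $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The labels $Z_i$ are hidden. The target is

$$r(x)=\sum_{z\in S}P_s(Z=z)f_z(x),\qquad x\in\mathcal E_s^\upsilon .$$

### 2.2 Some special cases

If $P_s(Z=s)=1$ for all $s$, the model changes from one group of curves to another. The groups may be defined by thresholding a structural function of $X$, and they need not be separated. If all the $P_s$ coincide, (2.1) is a hidden mixture of regressions. If $N=1$, it is the ordinary model $Y=r(X)+\epsilon$ with independent errors, and the structure is the error law. This law may be asymmetric, discrete or singular.

### 2.3 The oracle risk

Let $\mathcal M$ be a given set of designs $\mu$. It is a singleton when the design is known. With $\|\cdot\|_\mu$ denoting the norm of $L^2(\mu)$, put

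$$\mathrm{MISE}_n(\hat r;\nu,L)=\sup_{\mu\in\mathcal M}\ \sup_{f\in\mathcal F_L^N}\mathbb E\|\hat r-r\|_\mu^2,\qquad R_n(\nu,L)=\inf_{\hat r}\mathrm{MISE}_n(\hat r;\nu,L).$$

The infimum is over all estimators based on $n$ observations, which may depend on $\nu$. The *oracle risk* $R_n(\nu,L)$ is nonincreasing in $n$ and nondecreasing in $L$. No formula for it will be needed.

## 3 NOTATIONS AND METHODOLOGY

### 3.1 The general setting

Let $H_{\mathcal C}(h)$ be the logarithm of the least number of balls of radius $h$ covering a set $\mathcal C$. The following conditions are required, uniformly over $\mu\in\mathcal M$.

**(H.1)** There are $c_1>0$, $\gamma\ge0$ and Borel sets $\mathcal C_n$ such that $\mu(\mathcal C_n)\ge1-n^{-3}$ and $H_{\mathcal C_n}(h)\le c_1h^{-\gamma}(\log(n/h))^{c_1}$ for $0<h\le1$.

**(H.2)** There are $c_2,D>0$ such that $\mathbb P(\rho(X_1,X_2)\le h)\le c_2h^D$ for $0<h\le1$.

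**(H.3)** $\mathrm{card}(\Upsilon)\le n^\alpha$ for some $\alpha>0$.

Put $\Delta=D/(1+3\gamma)$. A bounded density on $[0,1]^d$ satisfies (H.1) and (H.2) with $\gamma=0$ and $\Delta=D=d/\beta$. Brownian motion in $L^2[0,1]$ satisfies (H.1) with $\gamma=4/\beta$, by taking for $\mathcal C_n$ a ball of $C^{1/4}[0,1]$ with radius of order $\sqrt{\log n}$. It satisfies (H.2) for every $D$, so $\Delta$ can be taken arbitrarily large.

Throughout, $n$ is large enough. The letters $c$ and $C$ stand for positive constants which may change from line to line. They may depend on $N$, $L$ and the constants in the hypotheses, but not on $n$, $\nu$, $f$ or the parameter $\theta$ below. The total variation norm of a signed measure is written $\|\cdot\|_1$.

### 3.2 Perturbations and slices

For $h,\theta\in(0,1]$ put

$$\Lambda(h)=H_{\mathcal C_n}(h/4)+\log n,\qquad \sigma(h,\theta)=\frac{\theta h}{3000\,\Lambda(h)^3}.$$

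A *perturbation of range $h$ and slope $\theta$* is a random function $g$ on $\mathcal H$, together with a random element $W$, both independent of the data, with the following properties.

**(P.1)** Given $W$, the process $g$ is centred Gaussian with variances at most 1.

**(P.2)** With probability at least $1-Cn^{-3}$, $g$ is $\theta$-Lipschitz and bounded by $\theta h$.

**(P.3)** Let $X_0,\dots,X_n$ be i.i.d. with law in $\mathcal M$, and condition on them and on $W$. Outside an event of probability $Cn^{-2}$, every $g(X_i)$ has conditional variance at least $\sigma(h,\theta)^2$, and $g(X_i)$ and $g(X_j)$ are conditionally uncorrelated whenever $\rho(X_i,X_j)>h$.

Lemma 6.1 constructs such a function.

Next, given $\sigma\in(0,1]$, cover $[-2\log n,2\log n]$ by $G\le1+4\sigma^{-1}\log n$ disjoint slices $[t,t+\sigma)$. The *record* of $P\in\mathcal P$ is the list of the numbers

$$\mathbb E_P\Big[\Big(\frac{\epsilon-t}\sigma\Big)^j\,\mathbb I_{\{Z=z,\ t\le\epsilon<t+\sigma\}}\Big]$$

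for all slices, all $z\in S$ and all integers $0\le j<\log n$, each rounded down to a multiple of $1/(Gn^2)$. Two structures are *$\sigma$-equivalent* if they have the same $\upsilon$ and, for every $s$, their laws $P_s$ have the same record.

### 3.3 The cross-validated estimator

Fix $\theta\in[1/n,1/3]$ and put

$$m=n-\lceil\theta n\rceil,\qquad h_1=n^{-2/(D+1+3\gamma)},\qquad h_2=n^{-3/D}\le h_1 .$$

For $j=1,2$, let $g_j$ be independent perturbations of range $h_j$ and slope $\theta/2$, and let $\sigma_j=\sigma(h_j,\theta/2)$. Put $g=g_1+g_2$. Bold letters denote vectors of length $m$.

*Step 1: one rule for each class.* For each class $\mathcal K$ of $\sigma_1$-equivalent structures, choose $\nu_{\mathcal K}\in\mathcal K$ and an estimator $T_{\mathcal K}(x;\mathbf x,\mathbf y)$, bounded by $L+1$, such that

$$\mathrm{MISE}_m(T_{\mathcal K};\nu_{\mathcal K},L+\theta)\le\inf_{\nu\in\mathcal K}R_m(\nu,L+\theta)+1/n. \tag{3.1}$$

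Average it over the perturbation:

$$\bar T_{\mathcal K}(x;\mathbf x,\mathbf y)=\mathbb E\,T_{\mathcal K}(x;\mathbf x,\mathbf y+g(\mathbf x)).$$

*Step 2: the candidates.* Let $I$ be the set of $i\le m$ such that $\rho(X_i,X_j)\le h_1$ for some other $j\le m$. The responses indexed by $I$ are discarded and treated as tuning parameters. More precisely, let $\mathcal G$ be the set of multiples of $\sigma_2/n^2$ in $[-n,n]$. The family $\mathcal L$ consists of the functions $\bar T_{\mathcal K}(\cdot\,;\mathbf X,\mathbf y)$, where $\mathcal K$ is any class, $y_i=Y_i$ for $i\notin I$, and $y_i\in\mathcal G$ for $i\in I$.

*Step 3: selection.* The estimator $\hat r_{\rm CV}$ minimizes over $T\in\mathcal L$ the criterion

$$\mathrm{CV}(T)=\frac1{n-m}\sum_{i=m+1}^n(Y_i-T(X_i))^2 .$$

**Remark 3.1.** The estimator uses $\beta$, $L$, $N$, $\mathcal M$ and the family of partitions, and nothing about $\nu$. Its purpose is to establish what is statistically possible. No claim is made about computing it efficiently.

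## 4 ASYMPTOTIC STUDY OF THE CV ESTIMATOR

### 4.1 An oracle inequality

The first result holds in every dimension. Its remainder does not depend on the structure.

**Theorem 4.1.** *Under (H.1)–(H.3), for every $\theta\in[1/n,1/3]$ and every structure $\nu$,*

$$\mathrm{MISE}_n(\hat r_{\rm CV};\nu,L)\le(1+\theta)R_m(\nu,L+\theta)+\theta^{-3}(\log n)^C\,n^{-(\Delta-1)/(\Delta+1)}.$$

### 4.2 Optimality among all estimators

Put $\varepsilon_0=(\Delta-1)/(\Delta+1)-2/\Delta$. This number is positive if and only if $\Delta>D_*$.

**Theorem 4.2.** *Under (H.1)–(H.3), if $\Delta>D_*$ and $\theta=n^{-\varepsilon_0/5}$, then*

$$\sup_\nu\frac{\mathrm{MISE}_n(\hat r_{\rm CV};\nu,L)}{R_m(\nu,L+\theta)}\le1+2\theta .$$

Here $m/n\to1$ and $\theta\to0$. For a fixed structure, these small changes in the arguments of $R$ can almost always be removed.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.2, let $\nu$ be a fixed structure, with $\upsilon\in\Upsilon$ for all large $n$. For Lebesgue almost every $L>0$,*

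$$\frac{\mathrm{MISE}_n(\hat r_{\rm CV};\nu,L)}{R_n(\nu,L)}\to1$$

*along a set of integers of density one.*

**Remark 4.1.** The competitors in $R_n$ include the split kernel estimators of Ferraty et al. (2013), for every structural function of $(X,Y)$ and all bandwidths. They also include every likelihood or Bayes procedure that uses the true structure. The comparison is between maximal risks over a Hölder ball, whereas optimality in the sense of Härdle and Marron (1985) is stated for each operator.

## 5 THE CRITICAL DIMENSION

### 5.1 A technical assumption

In this section the design is known and has exact dimension $D$.

**(H.4)** $\mathcal M=\{\mu\}$, the support $\mathcal C$ of $\mu$ is compact, and $c_3h^D\le\mu(B(x,h))\le c_2h^D$ for all $x\in\mathcal C$ and $0<h\le1$, where $c_3>0$.

This implies (H.1) and (H.2) with $\mathcal C_n=\mathcal C$, $\gamma=0$ and $\Delta=D$. Put

$$a_*=\max\Big\{\frac2{D+2},\ \frac{D-1}{D+1}\Big\}.$$

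The interval $(a_*,\min\{1,2/D\})$ is nonempty exactly when $D<D_*$.

### 5.2 Two regression models in the sample

The next theorem shows that the oracle cannot be matched below $D_*$, even when it is given half of the sample and a larger class.

**Theorem 5.1.** *Assume (H.4) with $D<D_*$, and let $N\ge2$ and $a_*<a<\min\{1,2/D\}$. There are $b>a$, $c>0$ and finite sets $\mathcal N_n$ of structures such that, for all large $n$,*

$$\max_{\nu\in\mathcal N_n}R_{\lfloor n/2\rfloor}(\nu,L+1)\le n^{-b}\qquad\text{and}\qquad\inf_{\hat r}\max_{\nu\in\mathcal N_n}\mathrm{MISE}_n(\hat r;\nu,L)\ge c\,n^{-a}.$$

In particular, the exponent of the remainder in Theorem 4.1 is optimal for $(1+\sqrt{17})/2\le D<D_*$, where $a_*=(D-1)/(D+1)$. For smaller $D$, the rate $n^{-a_*}$ is the one obtained with Gaussian errors. Together with Section 4, this gives the main conclusion.

**Corollary 5.1.** *Assume (H.3), (H.4) and $N\ge2$. The price of not knowing the structure,*

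$$\inf_{\hat r}\ \sup_\nu\ \frac{\mathrm{MISE}_n(\hat r;\nu,L)}{R_{\lfloor n/2\rfloor}(\nu,L+1)},$$

*is at most $1+o(1)$ if $D>D_*$, at most $(\log n)^C$ if $D=D_*$, and at least $n^c$ if $D<D_*$.*

### 5.3 One regression model and one fixed error density

On a suitable design, the failure requires neither a mixture nor a structure varying with $n$.

**Theorem 5.2.** *Let $\mathcal H=\mathbb R^d$, $N=1$ and $D=d/\beta<D_*$. There are $c>0$ and a design satisfying (H.4), uniform on a compact subset of $[0,1]^d$ of positive volume, with the following property. For every sequence of estimators $\hat r_n$ there is one error law $P\in\mathcal P$, having a density, such that*

$$\mathrm{MISE}_n(\hat r_n;P,L)\ge n^c\,R_{\lfloor n/2\rfloor}(P,L+1)\qquad\text{for infinitely many }n .$$

**Remark 5.1.** Consider Lipschitz regression on $[0,1]^d$ with i.i.d. errors. By Theorems 4.2 and 5.2, the oracle can be matched for all error laws in $\mathcal P$ and every bounded design density if and only if $d\ge4$. When $N=1$, a particular design, such as the uniform law on the whole cube, might have a smaller critical value. This is not decided here. When $N\ge2$, Corollary 5.1 covers every design satisfying (H.4).

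## 6 PROOFS OF RESULTS OF SECTION 4

### 6.1 Proof of Theorem 4.1

Adding Gaussian noise to regularize an error law is a known device (Stone 1975; Gupta et al. 2022). The point here is that $g$ is also an admissible change of the operators, so the oracle has to cope with it too.

Put $M_n=n^{2/(\Delta+1)}$. By (H.1) and (H.2),

$$\mathbb E|I|\le c_2n^2h_1^D=c_2M_n,\qquad \sigma_1^{-1}\le\theta^{-1}M_n(\log n)^C,\qquad\sigma_2\ge n^{-C}.$$

Lemma 6.2 then gives $\mathbb E\log|\mathcal L|\le\theta^{-1}M_n(\log n)^C$. Fix $\nu$, $\mu$ and $f$. By Lemma 6.3, applied conditionally on the first $m$ observations, it is enough to show that

$$\mathbb E\min_{T\in\mathcal L}\|T-r\|_\mu^2\le R_m(\nu,L+\theta)+CM_n/n. \tag{6.1}$$

*A candidate.* Let $\mathcal K$ be the class of $\nu$, and let $r'$ be the regression operator under $(\nu_{\mathcal K},f)$. By Lemma 6.2, $|r-r'|\le Cn^{-2}$. Given $\mathbf X$, draw responses $\mathbf Y'$ from the model $(\nu_{\mathcal K},f)$, independently of everything else.

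Let $Y_i^\circ=Y_i$ for $i\notin I$ and $Y_i^\circ=Y_i'$ for $i\in I$. Obtain $\mathbf Y^*$ from $\mathbf Y^\circ$ by rounding the coordinates in $I$ to the nearest point of $\mathcal G$. Then $\bar T_{\mathcal K}(\cdot\,;\mathbf X,\mathbf Y^*)\in\mathcal L$. With $X_0\sim\mu$ independent, Jensen's inequality bounds the left side of (6.1) by

$$\mathbb E\big(T_{\mathcal K}(X_0;\mathbf X,\mathbf Y^*+g(\mathbf X))-r(X_0)\big)^2. \tag{6.2}$$

*A change of law.* Condition on $X_0$, $\mathbf X$ and the elements $W_1,W_2$ attached to $g_1,g_2$. Outside an event of probability $C/n$, (P.3) holds for both perturbations and the $X_i$ are at mutual distances larger than $h_2$. We make two comparisons on this good event.

First, the $g_2(X_i)$ are independent Gaussian variables with variances at least $\sigma_2^2$. Except with exponentially small probability, $|Y_i^*-Y_i^\circ|\le\sigma_2/n^2$ for all $i$. So the laws of $\mathbf Y^*+g(\mathbf X)$ and $\mathbf Y^\circ+g(\mathbf X)$ are within $C/n$ in total variation.

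Second, consider $\mathbf Y^\circ+g_1(\mathbf X)$ and $\mathbf Y'+g_1(\mathbf X)$. In each vector, the block indexed by $I$ and the individual coordinates outside $I$ are mutually independent. The two blocks have the same law. Each other coordinate contains an independent Gaussian term of variance at least $\sigma_1^2$, so its two laws are within $Cn^{-2}$ by Lemma 6.2. The laws of the two vectors are therefore within $C/n$. This persists after adding the independent vector $g_2(\mathbf X)$.

Since the loss is bounded, (6.2) is at most $\mathbb EA^2+C/n$, where

$$A=T_{\mathcal K}(X_0;\mathbf X,\mathbf Y'+g(\mathbf X))-r'(X_0).$$

*Use of the oracle.* Given $g$ alone, $(\mathbf X,\mathbf Y'+g(\mathbf X))$ is a sample from (2.1) with structure $\nu_{\mathcal K}$ and operators $f_z+g$. Its regression operator is $r'+g$. By (P.2), all the $f_z+g$ belong to $\mathcal F_{L+\theta}$ outside an event of probability $Cn^{-3}$. On that event use the Cauchy–Schwarz inequality and $\mathbb Eg(X_0)^4\le C$. Then (3.1) gives

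$$\mathbb E(A-g(X_0))^2\le R_m(\nu,L+\theta)+C/n .$$

Finally, $\mathbb EA^2\le\mathbb E(A-g(X_0))^2+2\,\mathbb E[Ag(X_0)]$. Condition again on $X_0,\mathbf X,W_1,W_2$. If (P.3) holds and no $X_i$ with $1\le i\le m$ is within $h_1$ of $X_0$, then $g(X_0)$ is centred and independent of $A$. This fails with probability at most $c_2nh_1^D+Cn^{-2}\le CM_n/n$, and the conditional expectation of $|Ag(X_0)|$ is always at most $C$. This proves (6.1). □

### 6.2 Proof of Theorem 4.2

By Lemma 6.4, $R_m(\nu,L+\theta)\ge R_n(\nu,L)\ge n^{-2/\Delta}(\log n)^{-C}$. By Theorem 4.1 the ratio is at most

$$1+\theta+\theta^{-3}n^{-\varepsilon_0}(\log n)^C=1+\theta+\theta^2(\log n)^C\le1+2\theta .\qquad\square$$

### 6.3 Proof of Corollary 4.1

Put $\Gamma(n,L)=\log R_n(\nu,L)$, and let $L$ range over a compact interval $J\subset(0,\infty)$. For $2^j\le n<2^{j+1}$ one has $\theta\le t_j:=2^{-j\varepsilon_0/5}$ and $n-m\le s_j:=\lceil2^{j+1}t_j\rceil$. By monotonicity,

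$$0\le\Gamma(m,L+\theta)-\Gamma(n,L)\le\Gamma(n-s_j,L+t_j)-\Gamma(n,L).$$

By Lemma 6.4, $|\Gamma|\le Cj$ at all these arguments. When the right side is summed over $n$ and integrated over $J$, only boundary terms remain. Hence

$$\int_J2^{-j}\sum_{2^j\le n<2^{j+1}}\big(\Gamma(m,L+\theta)-\Gamma(n,L)\big)\,dL\le Cjt_j .$$

These bounds are summable in $j$, so the integrand tends to zero for almost every $L$. A nonnegative sequence whose averages over dyadic blocks tend to zero converges to zero along a set of density one. Along that set $R_m(\nu,L+\theta)/R_n(\nu,L)\to1$. The result follows from Theorem 4.2 and $\mathrm{MISE}_n\ge R_n$. □

### 6.4 Technical lemmas

#### 6.4.1 Formulation and Proof of Lemma 6.1

**Lemma 6.1.** *Under (H.1), a perturbation of range $h$ and slope $\theta$ exists for all $h,\theta\in(0,1]$.*

*Proof.* The construction uses the exponential shifts of Miller et al. (2013). Write $\Lambda=\Lambda(h)$, $\sigma=\sigma(h,\theta)$, $t=h/(16\Lambda)$ and $J=\lceil9\log n\rceil\le10\Lambda$. Let $z_1,\dots,z_M$ be the centres of a minimal cover of $\mathcal C_n$ by balls of radius $h/4$, with the centre repeated if there is only one.

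For $k\le J$ and $j\le M$, take independent exponential variables $E_{kj}$ of mean $t$ and independent standard normal variables $\zeta_{kj}$. Put $W=(E_{kj})$, $s_{kj}(x)=E_{kj}-\rho(x,z_j)$, and

$$a_{kj}=\min\Big\{1,\ t^{-1}\big(s_{kj}-\max_{l\ne j}s_{kl}\big)_+\Big\},\qquad g=\sigma\sum_{k,j}\zeta_{kj}a_{kj}.$$

Each $a_{kj}$ is $2/t$-Lipschitz. For given $k$ and $x$, at most one $a_{kj}(x)$ is nonzero. Thus the conditional variances are at most $J\sigma^2\le1$, which gives (P.1).

Outside an event of probability $3JMe^{-4\Lambda}\le Cn^{-3}$, all $|\zeta_{kj}|\le4\sqrt\Lambda$ and all $E_{kj}\le h/4$. Then $|g|\le40\sigma\Lambda^{3/2}\le\theta h$, and the Lipschitz constant of $g$ is at most $16\sigma J\sqrt\Lambda/t\le\theta$. This is (P.2).

Suppose that all $E_{kj}\le h/4$ and $x\in\mathcal C_n$. Since $\max_ls_{kl}(x)\ge-h/4$, the inequality $a_{kj}(x)>0$ forces $\rho(x,z_j)\le h/2$. Two points of $\mathcal C_n$ at distance larger than $h$ therefore involve no common $\zeta_{kj}$.

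Moreover, $\mathbb P(E_{kj}\ge y+t)\ge e^{-1}\mathbb P(E_{kj}\ge y)$ for every real $y$. Conditioning on the other shifts and summing over $j$ gives $\mathbb P(\max_ja_{kj}(x)=1)\ge e^{-1}$. Hence $\mathrm{Var}(g(x)\mid W)\ge\sigma^2$ except with probability $(1-e^{-1})^J\le n^{-3}$. A union bound over $X_0,\dots,X_n$ proves (P.3). □

#### 6.4.2 Formulation and Proof of Lemma 6.2

Let $\Phi_\sigma$ denote the law $N(0,\sigma^2)$. The next lemma is a moment matching argument of the kind used by Ghosal and van der Vaart (2001).

**Lemma 6.2.** *Assume (H.3) and $n^{-C}\le\sigma\le1$. The logarithm of the number of $\sigma$-equivalence classes is at most $C\sigma^{-1}(\log n)^3$. If $P,P'\in\mathcal P$ have the same record, then*

$$\sum_{z\in S}\big\|\big(P(Z=z,\epsilon\in\cdot)-P'(Z=z,\epsilon\in\cdot)\big)*\Phi_\sigma\big\|_1\le Cn^{-2}.$$

*Proof.* There are at most $n^\alpha(Gn^2+1)^{N^2G\lceil\log n\rceil}$ classes, which gives the first claim.

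Let $\varphi$ be the standard normal density and $\mathrm{He}_j$ the Hermite polynomials. One has $\varphi(y-v)=\varphi(y)\sum_jv^j\mathrm{He}_j(y)/j!$ and $\int|\mathrm{He}_j|\varphi\le\sqrt{j!}$. Therefore any finite signed measure $\pi$ on $[t,t+\sigma]$ satisfies

$$\|\pi*\Phi_\sigma\|_1\le\sum_{j\ge0}\frac1{\sqrt{j!}}\,\Big|\int\Big(\frac{v-t}\sigma\Big)^j\,d\pi(v)\Big|. \tag{6.3}$$

Apply this to each slice and each label. The terms with $j<\log n$ contribute at most $Cn^{-2}$ in total, because the records agree. The other terms contribute at most $2\sum_{j\ge\log n}(j!)^{-1/2}\le Cn^{-2}$. Finally, each law has mass at most $3n^{-2}$ outside the slices. □

#### 6.4.3 Formulation and Proof of Lemma 6.3

This is the standard inequality for sample splitting (see Györfi et al. 2002, Chapter 7), adapted to the present tails.

**Lemma 6.3.** *Let $\mathcal L$ be a fixed finite family of functions bounded by $L+1$, and let $\hat T$ minimize $\mathrm{CV}$ over it. Then*

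$$\mathbb E\|\hat T-r\|_\mu^2\le(1+\theta)\min_{T\in\mathcal L}\|T-r\|_\mu^2+\frac{C\log|\mathcal L|}{\theta^2n}.$$

*Proof.* Put $e_T=\|T-r\|_\mu^2$ and $V_T=(Y-T(X))^2-(Y-r(X))^2$. Then $\mathbb EV_T=e_T$ and $|V_T|\le C|T(X)-r(X)|(1+|\epsilon|)$. It follows that $\mathbb E[V_T^2\exp(c|V_T|)]\le Ce_T$. For $\lambda$ equal to a small constant times $\theta$, this yields

$$\mathbb E\exp(-\lambda V_T)\le\exp\big(-\lambda(1-\theta/2)e_T\big).$$

Let $\bar V_T$ be the average of $V_T$ over the last $n-m$ observations. Jensen's inequality gives

$$\mathbb E\max_T\big\{(1-\theta/2)e_T-\bar V_T\big\}\le\frac{\log|\mathcal L|}{\lambda(n-m)} .$$

Since $\hat T$ minimizes $\bar V_T$, one has $\mathbb E\bar V_{\hat T}\le\min_Te_T$. The claim follows from $(1-\theta/2)^{-1}\le1+\theta$. □

#### 6.4.4 Formulation and Proof of Lemma 6.4

**Lemma 6.4.** *Under (H.1) and (H.2) with $\Delta\ge2$, every structure satisfies $R_n(\nu,L)\ge n^{-2/\Delta}(\log n)^{-C}$.*

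*Proof.* Let $g$ be a perturbation of range $h=(2c_2n)^{-1/D}$ and slope $\min\{1,L\}$. Its parameter $\sigma$ satisfies $\sigma^2\ge n^{-2/\Delta}(\log n)^{-C}$. Take $f_z=g$ for all $z$, so that $r=g$.

With probability at least $1/4$, (P.3) holds and no sample point is within $h$ of $X_0$. Given $W$ and the covariates, $g(X_0)$ is then independent of the responses. Hence every estimator satisfies $\mathbb E(\hat r(X_0)-g(X_0))^2\ge\sigma^2/4$. One may assume $|\hat r|\le L$. By the Cauchy–Schwarz inequality, the event $g\notin\mathcal F_L$ contributes at most $Cn^{-3/2}=o(\sigma^2)$. □

## 7 PROOFS OF RESULTS OF SECTION 5

### 7.1 A common construction

Both theorems place a random fine pattern in the error law. Random patterns are also used by Compton and Valiant (2025) in the location model. Here the pattern can be read only from unusually close pairs of covariates, a resource familiar from variance estimation (Shen et al. 2020). There will be enough such pairs to use a known pattern, but too few to learn an unknown one.

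Fix $a\in(a_*,\min\{1,2/D\})$ and put $k=1-a$. Constants may now depend on $a$. One has

$$0<k<\frac2{D+1},\qquad\frac kD<\frac a2<\frac1D. \tag{7.1}$$

Choose $\delta>0$ such that $k+3\delta<1$ and $k(D+1)+(8D+2)\delta<2$. Define

$$1/\eta=\big\lceil n^{(2-k-2\delta)/D}\big\rceil,\qquad \ell=\eta\,n^{\delta/D},\qquad u=\big((\log n)^2/n\big)^{1/D}.$$

Then

$$n^2\eta^D\asymp n^{k+2\delta},\qquad n^2\ell^D\asymp n^{k+3\delta},\qquad n^{k+8\delta}\eta\to0,\qquad\eta\le\ell\le n^{-1/D}\le u. \tag{7.2}$$

Fix an integer $q\ge2$ with $q\delta>D$. Let $\psi$ be a nonzero smooth function supported in $[0,1]$, bounded by $1/8$, and orthogonal to the polynomials of degree less than $q$. A multiple of the $q$th derivative of a bump function will do. Put $\tau=\int\psi^2$. For $\xi\in\{-1,1\}^{1/\eta}$, define the pattern and its autocorrelation by

$$w_\xi(t)=\sum_{l=0}^{1/\eta-1}\xi_l\,\psi(t/\eta-l),\qquad A_\xi(s)=\int w_\xi(t)w_\xi(t+s)\,dt .$$

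The set $\Xi$ of admissible signs is given by Lemma 7.1. In both constructions, $P^0$ denotes the law obtained from $P^\xi$ by deleting $w_\xi$, and $\nu_\xi$ is a structure with all $P_s=P^\xi$.

The oracle works on the class $\mathcal F_{L'}$ with $L'=L+1$. It uses two independent subsamples of size $\lfloor n/4\rfloor$, and its estimates are truncated to $[-L',L']$. The following fact will be applied to the first subsample.

**(F)** For each $x\in\mathcal C$, with probability $1-o(n^{-4})$, the frequencies of all intervals among the responses with $X_i\in B(x,u)$ are within $(\log n)^{-1/4}$ of their probabilities given $X\in B(x,u)$. The same holds for responses reduced modulo a given number.

Indeed, by Chernoff's bound the ball contains at least $c(\log n)^2$ covariates with the required probability. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $j$ i.i.d. variables has uniform error larger than $t$ with probability at most $2e^{-2jt^2}$ (Massart 1990).

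### 7.2 Proof of Theorem 5.1

Let $h=n^{-k/D}$ and $\kappa=c_0n^{-a/2}/h$, where $c_0$ is a small constant. By (7.1), $\kappa\to0$. With $\chi(t)=(1/2-|t|)_+$, define

$$\begin{aligned}P^\xi(Z=1,\epsilon\in dt)&=\tfrac14\delta_0(dt)+\tfrac18\big(1+\kappa\chi(t)+w_\xi(t)\big)\mathbb I_{\{|t|\le1\}}dt,\\ P^\xi(Z=2,\epsilon\in dt)&=\tfrac14\delta_0(dt)+\tfrac18\big(1-\kappa\chi(t)\big)\mathbb I_{\{|t|\le1\}}dt,\end{aligned}$$

where $\delta_0$ is the unit mass at 0. These laws belong to $\mathcal P$, and

$$r=\frac{f_1+f_2}2+\frac{\kappa}{32}(f_1-f_2).$$

Take $\mathcal N_n=\{\nu_\xi:\xi\in\Xi\}$.

*Risk of the oracle.* Fix $x\in\mathcal C$, and let $t_+\ge t_-$ be the two values $f_1(x),f_2(x)$. The oracle first locates these values and then decides which one is $f_1(x)$.

Given $X\in B(x,u)$, the response has mass at least $1/4$ within $L'u$ of each of $t_+$ and $t_-$. Elsewhere it has density at most 1. Let $\hat t_+$ and $\hat t_-$ be the largest and the smallest $t$ such that $[t-L'u,t+L'u]$ contains at least one eighth of the responses of the first subsample with $X_i\in B(x,u)$. By (F), with probability $1-o(n^{-4})$,

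$$|\hat t_\pm-t_\pm|\le2L'u .$$

Condition on a first subsample for which this holds.

Put $h'=n^{-(k+\delta)/D}$, so that $u=o(h')$, and let $J_\pm=[\hat t_\pm-3L'h',\hat t_\pm+3L'h']$. Apply the rule of Lemma 7.2 to the second subsample, with $B=B(x,h')\cap\mathcal C$ and

$$V=\mathbb I_{\{Y_1\in J_+\}}\Big(w_\xi(Y_2-Y_1)\,\mathbb I_{\{Y_2\notin J_+\cup J_-\}}-\frac\tau{16}\Big).$$

Suppose that $t_+-t_->10L'h'$, and let $z$ be the label with $f_z(x)=t_+$. In a close pair, both covariates lie in $B(x,2h')$. Hence both atoms of $Y_2$ lie in $J_+\cup J_-$, and the only atom of $Y_1$ in $J_+$ is $f_z(X_1)$. The continuous parts give mass $O(h')$ to these intervals. By Lemma 7.1(iii),

$$\mathbb E(V\mid X_1,X_2)=\frac14\Big(\frac18A_\xi\big(f_1(X_2)-f_z(X_1)\big)-\frac\tau{16}\Big)+o(1).$$

If $z=1$, the argument of $A_\xi$ is $O(\eta/\log n)$ and this expectation is $\tau/64+o(1)$. If $z=2$, the argument has modulus at least $6L'h'\ge\eta$ and the expectation is $-\tau/64+o(1)$. So the rule identifies $z$ with probability at least $1-n^{-3}$.

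Estimate $r(x)$ by $(\hat t_++\hat t_-)/2\pm\kappa(\hat t_+-\hat t_-)/32$, with the sign given by the rule. If $t_+-t_-\le10L'h'$, a wrong sign costs only $C\kappa h'$. In all cases the mean squared error is at most

$$C(u^2+\kappa^2h'^2+n^{-3})\le C\big(u^2+n^{-a-2\delta/D}+n^{-3}\big).$$

Since $a<2/D$, this is at most $n^{-b}$ for some $b>a$.

*Risk without the structure.* Take a maximal set $x_1,\dots,x_K\in\mathcal C$ with mutual distances larger than $2h$. By (H.4), $K\ge cn^k$, and the disjoint balls $B_j=B(x_j,h)$ have mass at most $Cn^{-k}$. For $\omega\in\{-1,1\}^K$ put

$$f_1^\omega=-f_2^\omega=\frac L4\sum_j\omega_j\big(h-\rho(\cdot,x_j)\big)_+\in\mathcal F_{L/2},$$

and let any other operators be zero. Then $r^\omega=\kappa f_1^\omega/16$. Changing one sign changes $r^\omega$ by at least $c\kappa^2h^{2+D}=cc_0^2/n$ in squared norm.

Under $P^0$, the law of $Y$ given $f_1^\omega(X)=t$ is

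$$\tfrac14(\delta_t+\delta_{-t})+\tfrac18\Big(\mathbb I_{\{|y-t|\le1\}}+\mathbb I_{\{|y+t|\le1\}}+\kappa\big(\chi(y-t)-\chi(y+t)\big)\Big)dy .$$

Replacing $t$ by $-t$ affects only the term containing $\kappa$. This term is $O(\kappa h)$ and is supported where the density is at least $1/8$. Changing one sign therefore moves the law of $(X,Y)$ by at most $C\kappa^2h^{2+D}=Cc_0^2/n$ in squared Hellinger distance. For small $c_0$, Lemma 7.3 applies with $\lambda=1/8$ and gives the second claim. □

### 7.3 Proof of Corollary 5.1

The first case follows from Theorem 4.2 and the monotonicity of $R$. The second follows from Theorem 4.1 with $\theta=1/3$ and Lemma 6.4. The third is a consequence of Theorem 5.1. □

### 7.4 Proof of Theorem 5.2

*The design.* Put $s_0=aD/(2k)$, which exceeds 1 by (7.1). Start from $[0,1]$. At step $v=0,1,\dots$, remove from the middle of each of the $2^v$ remaining intervals an open gap of length $\frac12(1-2^{1-s_0})2^{-vs_0}$. The limit set has length $1/2$. Let $\mathcal C$ be its $d$th Cartesian power and let $\mu$ be uniform on $\mathcal C$.

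For each $v$, the set $\mathcal C$ splits into $2^{vd}$ *blocks of level $v$*, each of mass $2^{-vd}$ and Euclidean diameter at most $\sqrt d\,2^{-v}$. Together with the bounded density, this gives (H.4). Distinct blocks of level $v$ are at $\rho$-distance at least $c2^{-vs_0\beta}$. Any two points of one block are joined by a finite chain in that block with steps of $\rho$-length at most $C2^{-vs_0\beta}$.

From now on, $v$ is the integer with $n^k\le K=2^{vd}<2^dn^k$. Thus $2^{-vs_0\beta}\asymp n^{-a/2}$.

*The error laws.* Fix $Q\in\mathcal P$ with finite Fisher information for location, and fix $\lambda\in(0,1/2]$. Until the last step of the proof, constants may depend on $Q$ and $\lambda$. The density of $Q$ has bounded variation.

Let $p=c_0n^{-a/2}$, so that $u/p\to0$. Let $\Pi$ be the probability on $p\mathbb Z$ with weights proportional to $e^{-2|y|}$. Define

$$P^\xi=(1-2\lambda)Q+\lambda\,\Pi*\Phi_{\eta/n}+\lambda\big(e^{-2|t|}+w_\xi(t)\big)dt .$$

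For large $n$, this law belongs to $\mathcal P$. It has finite Fisher information because each component does. Observations whose error comes from the second component will be called *lattice observations*.

*Risk without the structure.* Let $B_1,\dots,B_K$ be the blocks of level $v$, and put $f^\omega=p\,\omega_j$ on $B_j$. For small $c_0$, this function is $L/2$-Lipschitz on $\mathcal C$ and extends to an element of $\mathcal F_{L/2}$. Changing one sign changes it by $4p^2/K\ge cc_0^2/n$ in squared norm.

A translation by $2p$ moves each component of $P^0$ by at most $Cp^2$ in squared Hellinger distance. For $Q$ this follows from finite Fisher information. For the other two components, the likelihood ratio lies in $[e^{-4p},e^{4p}]$. By convexity, changing one sign moves the law of $(X,Y)$ by at most $Cp^2/K\le Cc_0^2/n$. For small $c_0$, Lemma 7.3 gives

$$\inf_{\hat r}\max_{\xi\in\Xi}\mathrm{MISE}_n(\hat r;P^\xi,L)\ge cn^{-a}. \tag{7.3}$$

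*Risk of the oracle.* Write $\langle t\rangle$ for the distance from $t$ to $p\mathbb Z$. At a cost $o(n^{-3})$ in total variation for the whole sample, assume that lattice observations satisfy $\langle\epsilon\rangle\le\eta/\log n$. The density of the other errors is dominated by a fixed integrable function of bounded variation. For these errors, $\mathbb P(\langle\epsilon-t\rangle\le Cu)=O(u/p)=o(1)$ uniformly in $t$.

The first subsample determines $r$ modulo $p$. Cover $\mathcal C$ by at most $n$ balls $B(z,u)$ with centres in $\mathcal C$. For each centre, choose $\hat t_z$ such that a fraction at least $\lambda/2$ of the responses in that ball satisfy $\langle Y_i-\hat t_z\rangle\le2L'u$. By (F), with probability $1-o(n^{-3})$, all the $\hat t_z$ exist and satisfy $\langle\hat t_z-r(z)\rangle\le4L'u$. Condition on a first subsample for which this holds.

From a fixed countable subset of $\mathcal F_{L'}$, dense for the uniform norm on $\mathcal C$, choose $\tilde f$ with $\langle\tilde f(z)-\hat t_z\rangle\le5L'u$ for all centres. Then $\langle r-\tilde f\rangle\le11L'u<p/4$ on $\mathcal C$.

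Choose a constant $v_0$ so large that the chains in blocks of level $v+v_0$ have steps at most $p/(8L')$. Let $B$ be the block of that level which contains the point $x$ of interest. Along one step, $r-\tilde f$ changes by at most $p/4$. So there is a single $y^*\in p\mathbb Z$, with $|y^*|\le3L'$, such that

$$|r-\tilde f-y^*|\le11L'u\quad\text{on }B .$$

The second subsample determines $y^*$. Call an observation *aligned* if $\langle Y-\tilde f(X)\rangle\le12L'u$, and let $Y^\sharp$ be the point of $Y+p\mathbb Z$ nearest to $\tilde f(X)$. Lattice observations are aligned, and for $X\in B$ they satisfy $|Y^\sharp+y^*-r(X)|\le\eta/\log n$. Other observations are aligned with conditional probability $o(1)$. For $y\in p\mathbb Z$ with $|y|\le3L'$, put

$$V_y=\mathbb I_{\{(X_1,Y_1)\text{ aligned}\}}\Big(w_\xi(Y_2-Y_1^\sharp-y)\,\mathbb I_{\{(X_2,Y_2)\text{ not aligned}\}}-\frac{\lambda\tau}2\Big).$$

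In a close pair whose first member is a lattice observation, the argument of $w_\xi$ is $\epsilon_2+y^*-y+O(\eta/\log n)$, with a remainder that does not involve $\epsilon_2$. By Lemma 7.1, on close pairs

$$\mathbb E(V_y\mid X_1,X_2)=\lambda^2\tau\big(\mathbb I_{\{y=y^*\}}-\tfrac12\big)+o(1).$$

There are at most $n$ values of $y$, so Lemma 7.2 identifies $y^*$ with probability at least $1-n^{-2}$. The estimate $\tilde f(x)+y^*$ shows that

$$\max_{\xi\in\Xi}R_{\lfloor n/2\rfloor}(P^\xi,L+1)\le C(u^2+n^{-2}). \tag{7.4}$$

*A single law.* Fix $a<a'<b<\min\{2,2/D\}$. One may assume $|\hat r_n|\le L$. Start with $n_0=2$ and $Q_0=e^{-2|t|}dt$. At stage $j\ge1$, apply (7.3) and (7.4) with $Q=Q_{j-1}$ and $\lambda=n_{j-1}^{-4}$. This gives an integer $n_j\ge2n_{j-1}$ and a law $Q_j=P^\xi$ such that

$$\mathrm{MISE}_{n_j}(\hat r_{n_j};Q_j,L)\ge2n_j^{-a'},\qquad R_{\lfloor n_j/2\rfloor}(Q_j,L+1)\le\tfrac12n_j^{-b}.$$

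Since $\|Q_{j+1}-Q_j\|_1\le4n_j^{-4}$, the $Q_j$ converge to a law $P$ with a density, and $\|P-Q_j\|_1\le Cn_j^{-4}$. Fatou's lemma and uniform integrability give $P\in\mathcal P$. Replacing $Q_j$ by $P$ changes the two risks above by at most $Cn_j^{-3}$. The theorem follows with $c=b-a'$. □

### 7.5 Technical lemmas

#### 7.5.1 Formulation and Proof of Lemma 7.1

**Lemma 7.1.** *There is a set $\Xi$, containing all but a fraction $n^{-3}$ of the sign vectors, such that for $\xi\in\Xi$:*

*(i) $|A_\xi(s)-\tau|\le C|s|/\eta$ for all $s$;*

*(ii) $|A_\xi(s)|\le2\tau\eta^{1/4}$ for $|s|\ge\eta$;*

*(iii) for every $s$ and every function $\phi$ of bounded variation, $|\int w_\xi(t+s)\phi(t)\,dt|$ is at most $\eta$ times the total variation of $\phi$.*

*Proof.* Item (i) holds because $A_\xi(0)=\tau$ and $w_\xi$ is $C/\eta$-Lipschitz on $\mathbb R$. Item (iii) follows by integration by parts, since $w_\xi$ has a compactly supported primitive bounded by $\eta$. For (ii), write

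$$A_\xi(s)=\sum_{j\in\mathbb Z}\Big(\eta\sum_l\xi_l\xi_{l+j}\Big)\int\psi(t)\psi(t+s/\eta-j)\,dt .$$

If $|s|\ge\eta$, at most two values of $j$ contribute and neither is zero. For fixed $j\ne0$ and uniform $\xi$, the products $\xi_l\xi_{l+j}$ are independent uniform signs. By Hoeffding's inequality, all the sums $\eta\sum_l\xi_l\xi_{l+j}$ with $j\neq0$ have modulus at most $\eta^{1/4}$, except with probability $2\eta^{-1}\exp(-\eta^{-1/2}/2)\le n^{-3}$. □

#### 7.5.2 Formulation and Proof of Lemma 7.2

Given $B\subset\mathcal C$, call $(x_1,x_2)\in\mathcal C^2$ a *close pair* if $x_1\in B$ and $\rho(x_1,x_2)\le\eta/\log n$.

**Lemma 7.2.** *Assume (H.4) and $\mu(B)\ge cn^{-k-\delta}$. Let $V$ be a function of two observations with $|V|\le1$. Suppose that $\mathbb E(V\mid X_1,X_2)$ is either at least $c$ on all close pairs, or at most $-c$ on all close pairs. There is a rule, using only $B$, $V$ and $\lfloor n/4\rfloor$ observations, which determines the sign with probability at least $1-n^{-3}$.*

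*Proof.* Form $\lceil24\log n\rceil$ disjoint groups of equal size $n'\asymp n/\log n$. In one group, let $U$ be the sum of $V$ over the ordered close pairs of distinct observations. Let $\pi$ be the probability that a given pair is close. By (H.4) and (7.2), $n'^2\pi\ge n^\delta(\log n)^{-C}$. By assumption, $\mathbb EU$ has the required sign and $|\mathbb EU|\ge cn'^2\pi$.

Terms with disjoint indices are independent. Two pairs sharing exactly one index are both close with probability at most $c_2\pi\eta^D$. Hence

$$\mathrm{Var}\,U\le C(n'^2\pi+n'^3\pi\eta^D)\le Cn'^2\pi .$$

By Chebyshev's inequality, $U$ has the correct sign with probability at least $3/4$. By Hoeffding's inequality, the majority over the groups is wrong with probability at most $n^{-3}$. □

#### 7.5.3 Formulation and Proof of Lemma 7.3

The squared Hellinger distance is $\int(\sqrt{dP}-\sqrt{dP'})^2$. Its square root bounds the total variation distance $\frac12\|P-P'\|_1$.

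**Lemma 7.3.** *Assume (H.4). Let $P^0$ dominate $\lambda/8$ times Lebesgue measure on $\{1\}\times[0,1]$, and let $P^\xi\in\mathcal P$ be obtained by adding $\lambda w_\xi(t)dt$ on that set, where $0<\lambda\le1$.*

*Let $B_1,\dots,B_K$ be disjoint sets with $K\ge cn^k$ and $\mu(B_j)\le Cn^{-k}$. Let $f^\omega\in\mathcal F_{L/2}^N$, $\omega\in\{-1,1\}^K$, have regression operators $r^\omega$. Suppose that on $\mathcal C$, changing $\omega_j$ affects $f^\omega$ only in $B_j$. Suppose also that, whenever $\omega$ and $\omega'$ differ in one coordinate:*

*(a) $\|r^\omega-r^{\omega'}\|_\mu^2\ge c/n$;*

*(b) under $P^0$, the two laws of $(X,Y)$ are at squared Hellinger distance at most $1/(4n)$.*

*Then $\inf_{\hat r}\max_{\xi\in\Xi}\mathrm{MISE}_n(\hat r;\nu_\xi,L)\ge cn^{-a}$.*

*Proof.* Take $\xi$ uniform on all sign vectors. Independently, let $g$ be a perturbation of range $\ell$ and slope $\min\{1,L/2\}$. Its parameter satisfies $\sigma\ge c\ell/(\log n)^3$. Let $\mathbb Q_\omega$ be the law of the sample with structure $\nu_\xi$ and operators $f_z^\omega+g$, averaged over $\xi$ and $g$.

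Let $\omega$ and $\omega'$ differ only at $j$. The main step is to prove that

$$\tfrac12\|\mathbb Q_\omega-\mathbb Q_{\omega'}\|_1\le\tfrac12+o(1). \tag{7.5}$$

Here let $I$ be the set of $i\le n$ such that another covariate lies within $\ell$ of $X_i$, and let $I_j=\{i\in I:X_i\in B_j\}$. By (7.2), $\mathbb E|I|\le Cn^{k+3\delta}$ and $\mathbb E|I_j|\le Cn^{3\delta}$. With probability $1-o(1)$, therefore, $|I|\le n^{k+4\delta}$, $|I_j|\le n^{4\delta}$ and (P.3) holds. Condition on the covariates and $W$. We modify each of the two laws twice, and bound the changes on this event.

*First modification.* Draw $(Z_i,\epsilon_i)$ from $P^0$ for every $i\notin I$. Given $\xi$, each of these responses is independent of all the others and contains a Gaussian term of variance at least $\sigma^2$. Apply (6.3) to the $1/\eta$ pieces of $w_\xi$, whose first $q$ moments vanish. This gives $\|w_\xi*\Phi_\sigma\|_1\le C(\eta/\sigma)^q$. The total change is at most $Cn(\eta/\sigma)^q$, which tends to zero because $q\delta>D$.

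*Second modification.* Draw $(Z_i,\epsilon_i)$ from $P^0$ also for $i\in I_j$. To bound the change, write $P^\xi$ as the sum of a nonnegative measure not involving $\xi$ and the $1/\eta$ nonnegative measures

$$\lambda\big(\tfrac18+w_\xi(t)\big)\,\mathbb I_{\{z=1,\ l\eta\le t<(l+1)\eta\}}\,dt .$$

The $l$th of these has mass $\lambda\eta/8$ and involves only $\xi_l$. Give the mark $l$ to an observation drawn from it. The marks are independent of $\xi$, and the same decomposition applies to $P^0$.

After the first modification, $\xi$ affects only the indices in $I$. Condition on their marks. If a mark $l$ is carried by just one of them, averaging over $\xi_l$ deletes $w_\xi$ from the law of that error and leaves it independent of the other errors. So the second modification has no effect unless an index of $I_j$ shares its mark with another index of $I$. By (7.2), this has probability at most $|I_j||I|\eta\le n^{k+8\delta}\eta=o(1)$.

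*Comparison of the modified laws.* Condition on the covariates, $g$ and $\xi$. The responses are independent. Those with $X_i\notin B_j$ have the same law under $\omega$ and $\omega'$. Those with $X_i\in B_j$ are generated from $P^0$ and translated by $g(X_i)$. Squared Hellinger distances are subadditive over products. Averaging over the covariates and using (b) bounds the total variation distance by $(n/(4n))^{1/2}=1/2$. This proves (7.5).

*Conclusion.* Take $\omega$ uniform and apply Assouad's argument. For neighbours $\omega,\omega'$ as above and any estimator,

$$\mathbb E_\omega\int_{B_j}(\hat r-r^\omega)^2d\mu+\mathbb E_{\omega'}\int_{B_j}(\hat r-r^{\omega'})^2d\mu\ \ge\ \tfrac12\|r^\omega-r^{\omega'}\|_\mu^2\Big(1-\tfrac12\|\mathbb Q_\omega-\mathbb Q_{\omega'}\|_1\Big).$$

By (a) and (7.5), summing over $j$ gives $\mathbb E\|\hat r-r^\omega\|_\mu^2\ge cK/n\ge cn^{-a}$.

One may assume $|\hat r|\le L$. Outside an event of probability $Cn^{-3}$, one has $\xi\in\Xi$, all $f_z^\omega+g\in\mathcal F_L$, and $|g|\le\ell$. The true regression operator is $r^\omega+g$. Hence

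$$\max_{\xi\in\Xi}\mathrm{MISE}_n(\hat r;\nu_\xi,L)\ge\tfrac12cn^{-a}-\ell^2-Cn^{-3}.$$

Since $\ell^2\le n^{-2/D}=o(n^{-a})$, the lemma follows. □

## REFERENCES

Aragam, B., and Yang, R. (2023), "Uniform consistency in nonparametric mixture models," *Annals of Statistics*, 51, 362–390.

Baraud, Y., Birgé, L., and Sart, M. (2017), "A new method for estimation and model selection: ρ-estimation," *Inventiones Mathematicae*, 207, 425–517.

Bickel, P. (1982), "On adaptive estimation," *Annals of Statistics*, 10, 647–671.

Compton, S., and Schramm, T. (2026), "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402.

Compton, S., and Valiant, G. (2025), "Attainability of two-point testing rates for finite-sample location estimation," arXiv:2502.05730.

Ferraty, F., Martínez-Calvo, A., and Vieu, P. (2013), "Exploring structures in functional data," *Preprint*.

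Ferraty, F., Martínez-Calvo, A., and Vieu, P. (n.d.), "Theoretical advances for cross-validation procedures in structural analysis of functional data," *Companion report*.

Ferraty, F., and Vieu, P. (2006), *Nonparametric Functional Data Analysis: Theory and Practice*, New York: Springer.

Ghosal, S., and van der Vaart, A. (2001), "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Annals of Statistics*, 29, 1233–1263.

Gupta, S., Lee, J., Price, E., and Valiant, P. (2022), "Finite-sample maximum likelihood estimation of location," *Advances in Neural Information Processing Systems*, 35.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, New York: Springer.

Härdle, W., and Marron, J. (1985), "Optimal bandwidth selection in nonparametric regression function estimation," *Annals of Statistics*, 13, 1465–1481.

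Huang, M., Li, R., and Wang, S. (2013), "Nonparametric mixture of regression models," *Journal of the American Statistical Association*, 108, 929–941.

Jirak, M., Meister, A., and Reiß, M. (2014), "Adaptive function estimation in nonparametric regression with one-sided errors," *Annals of Statistics*, 42, 1970–2002.

Linton, O., and Xiao, Z. (2007), "A nonparametric regression estimator that adapts to error distribution of unknown form," *Econometric Theory*, 23, 371–413.

Massart, P. (1990), "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, 18, 1269–1283.

Miller, G., Peng, R., and Xu, S. (2013), "Parallel graph decompositions using random shifts," *Proceedings of the 25th ACM Symposium on Parallelism in Algorithms and Architectures*, 196–203.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020), "Optimal estimation of variance in nonparametric regression with random design," *Annals of Statistics*, 48, 3589–3618.

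Stein, C. (1956), "Efficient nonparametric testing and estimation," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1, 187–195.

Stone, C. (1975), "Adaptive maximum likelihood estimators of a location parameter," *Annals of Statistics*, 3, 267–284.

Yang, Y. (2001), "Adaptive regression by mixing," *Journal of the American Statistical Association*, 96, 574–588.

Young, E., Shah, R., and Samworth, R. (2026), "Outrigger local polynomial regression," arXiv:2603.11282.
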